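# Level Expansions of Every Order for Cramér–von Mises Tests of Equal Cumulative Incidence Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-sample Cramér–von Mises tests for equal cumulative incidence functions under left-truncation and right-censoring. The wild bootstrap test for this problem is known to be asymptotically exact, without a rate, while its Box- and Pearson-type approximations are in general not asymptotically exact. For normal multipliers we prove that the null rejection probabilities of all three tests have expansions of every order in integer powers of $1/n$. In particular, the wild bootstrap test has level error $O(1/n)$, and an example shows that this order is exact. For every $r$ we then construct a non-randomized test, based on the same statistic, with level error $O(n^{-r})$. The hazards and the weight function only need to be integrable, and no Cramér-type or eigenvalue condition is imposed.

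## 1 Introduction

We are concerned with the accuracy of tests that compare the cumulative incidence functions (CIFs) of a competing risk in two independent groups. The estimator of Aalen and Johansen (1978) has a non-pivotal limit, so critical values must be estimated. The usual tool is the multiplier method of Lin (1997), a special wild bootstrap; see Bajorunaite and Klein (2007) and Beyersmann et al. (2013).

Dobler and Pauly (2014, Theorems 5–7) showed that the wild bootstrap Cramér–von Mises test has asymptotic level $\alpha$. They also proposed Box- and Pearson-type approximations, whose level errors need not vanish. In their simulations all three tests are often liberal. Later extensions, such as Dobler et al. (2017) and Dietrich et al. (2023), again establish first-order validity.

Higher-order results exist for related statistics. Expansions for von Mises functionals of fixed degree are due to Götze (1979, 1984), and Bentkus et al. (1993) treat the classical $\omega$-statistics for complete data. For degenerate $U$- and $V$-statistics see also Götze and Zitikis (1995), the $O(1/n)$ bounds of Bentkus and Götze (1999), and Liu et al. (2026). Chakraborty and Das (2026) give bootstrap rates for Hilbert norms of $U$-statistics, and Bailly et al. (2026) bound the error of Box's approximation to the limit law. Under censoring, Lai and Wang (1993) obtained Edgeworth expansions for asymptotically normal statistics.

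These results do not cover the present problem. Here the estimator is not a polynomial in the empirical distribution, and the critical value depends on an estimated covariance operator. Moreover, expansions beyond $1/n$ require control of the characteristic function at high frequencies. For general symmetric statistics this is not provided even by Cramér's condition on the linear part (Bentkus et al., 1997).

In this paper we expand the rejection probabilities to every order. To our knowledge, even the resulting rate $O(1/n)$ for the wild bootstrap test is new. We then remove the terms of the expansion one after another. Such corrections go back to Welch (1947) and James (1954) for normal samples, and their implementation by iterated resampling to Beran (1988) and Hall and Martin (1988). The main new step is a high-frequency bound, which we derive from the invariance of the tests under changes of the time scale.

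Section 2 describes the model, and Section 3 contains the tests and the main theorems. Section 4 gives an example in which the rate $1/n$ is exact, and Section 5 concludes. The proofs are in the Appendix.

## 2 Notation, Model and Estimators

An individual is recorded as $x=(l,z,e)\in\mathcal X$. Here $0\le l<z$ are the entry and exit times, and $e\in\{0,1,2\}$ is the observed cause, with $e=0$ for censoring. Put
$$Y_x(u)=\mathbf 1\{l<u\le z\},\qquad N_{j,x}(u)=\mathbf 1\{z\le u,\ e=j\}.$$
Fix an interval $I=[t_1,t_2]$ with $0\le t_1<t_2$. For a law $P$ on $\mathcal X$ let $y(u)=\int Y_x(u)P(dx)$. If $P$ has finite support or $\inf_{(0,t_2]}y>0$, define, with $0/0=0$,
$$A_j(du)=\frac{P(z\in du,\,e=j)}{y(u)},\qquad S(u)=\prod_{(0,u]}(1-dA_1-dA_2),\qquad F_j(s)=\int_{(0,s]}S(u-)A_j(du).$$
For an empirical law, $F_j$ is the Aalen–Johansen estimator. A superscript $(k)$ indicates group $k=1,2$. The sample sizes are $n_1,n_2$, and we write $n=n_1+n_2$ and $p_k=n_k/n$.

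We assume the following.

**(C1)** The observations are independent, those of group $k$ have law $P_0^{(k)}$, and $p_1\in[p_0,1-p_0]$ for a fixed $p_0>0$.

**(C2)** In group $k$, the processes $N_{j,X}-\int_0^\cdot Y_X\alpha_j^{(k)}du$, $j=1,2$, are martingales on $[0,t_2]$ for a filtration in which the entry and exit times are stopping times. The hazards $\alpha_j^{(k)}$ are integrable on $[0,t_2]$, and $\inf_{(0,t_2]}y^{(k)}>0$.

**(C3)** The true CIF satisfies $F_1^{(1)}(t_2)>F_1^{(1)}(t_1)$.

Condition (C2) is the multiplicative intensity model with the usual condition on the risk sets. It covers independent left-truncation and right-censoring (Andersen et al., 1993). Condition (C3) says that events of interest can occur in $I$. We test
$$H_=:\ F_1^{(1)}=F_1^{(2)}\text{ on }I$$
against its complement.

By Duhamel's equation (Gill and Johansen, 1990), the derivative of $F_1(s)$ at $P$ in the direction $\delta_x-P$ is
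$$\psi_P(x)(s)=\sum_{j=1}^2\int_{(0,s]}\frac{S(u-)\big(\mathbf 1\{j=1\}-F_1(s\mid u)\big)}{y(u)}\big\{N_{j,x}(du)-Y_x(u)A_j(du)\big\}.\tag{2.1}$$
Here $F_1(s\mid u)$ is $F_1(s)$ computed from the restrictions of $A_1,A_2$ to $(u,s]$. For continuous $A_1,A_2$ the numerator in (2.1) equals $w_j(u,s)$, where
$$w_1(u,s)=1-F_2(u)-F_1(s),\qquad w_2(u,s)=F_1(u)-F_1(s).$$
We use two covariance functions,
$$\zeta_P(s,s')=\int\psi_P(x)(s)\,\psi_P(x)(s')\,P(dx),\qquad
\tilde\zeta_P(s,s')=\sum_{j=1}^2\int_{(0,s\wedge s']}w_j(u,s)w_j(u,s')\frac{A_j(du)}{y(u)}.$$
They agree at $P_0^{(k)}$ by the martingale isometry. At the empirical law, $\tilde\zeta$ is the covariance estimator of Dobler and Pauly (2014).

## 3 The Testing Procedures

### 3.1 The Test Statistic

Let $\rho>0$ be an integrable weight on $I$; the Anderson–Darling weight is allowed. We normalize $\rho$ so that $\nu_0(ds)=\rho(s)ds$ is a probability measure.

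It is convenient to work with *triples* $\theta=(P^{(1)},P^{(2)},\nu)$, where $\nu$ is a probability measure on $I$. The true triple is $\theta_0=(P_0^{(1)},P_0^{(2)},\nu_0)$. For samples of sizes $n_1,n_2$ drawn from $\theta$, let $\theta_n$ consist of the two empirical laws and $\nu$. Put
$$\Phi(\theta)=\sqrt{p_1p_2}\,\big(F_1^{(1)}-F_1^{(2)}\big),\qquad T(\theta_n,\theta)=n\int_I\{\Phi(\theta_n)-\Phi(\theta)\}^2d\nu .$$
The test statistic is
$$T^{CvM}=n\int_I\Phi(\theta_n)^2\,d\nu_0 .$$
Under $H_=$ it equals $T(\theta_n,\theta_0)$.

Set $\zeta_\theta=p_2\zeta_{P^{(1)}}+p_1\zeta_{P^{(2)}}$, and define $\tilde\zeta_\theta$ in the same way. For a covariance function $\zeta$ with eigenvalues $\lambda_i$ on $L^2(\nu)$, let $Q(\zeta)=\sum_i\lambda_iZ_i^2$ with independent standard normal $Z_i$. We abbreviate $Q_\theta=Q(\zeta_\theta)$ and fix $\alpha\in(0,1)$.

### 3.2 Wild Bootstrap and Approximative Tests

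With standard normal multipliers, the wild bootstrap critical value $c^{CvM}$ is the $(1-\alpha)$-quantile of $Q(\tilde\zeta_{\theta_n})$ given the data. Let $\mu_m$ be the sum of the $m$th powers of the eigenvalues of $\tilde\zeta_{\theta_n}$. On the scale of $T^{CvM}$, the Box and Pearson critical values of Dobler and Pauly (2014) are
$$c^B=\frac{\mu_2}{\mu_1}\,\chi^2_{\mu_1^2/\mu_2;\,1-\alpha},\qquad
c^P=\mu_1+\sqrt{\frac{\mu_2}{\hat\kappa}}\,\big(\chi^2_{\hat\kappa;\,1-\alpha}-\hat\kappa\big),\qquad \hat\kappa=\frac{\mu_2^3}{\mu_3^2}.$$
The corresponding tests are $\varphi^\bullet=\mathbf 1\{T^{CvM}>c^\bullet\}$ for $\bullet\in\{CvM,B,P\}$.

**Theorem 1.** *Suppose that (C1)–(C3) and $H_=$ hold. For each of the three tests there are coefficients $a_0^\bullet,a_1^\bullet,\dots$ such that, for every $K\ge1$,*
$$E\varphi^\bullet=\sum_{j=0}^{K-1}a_j^\bullet\,n^{-j}+O(n^{-K}).$$
*The coefficients depend on the sample sizes only through $p_1$, and each is bounded in $p_1$. Moreover, $a_0^{CvM}=\alpha$, so that*
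$$E\varphi^{CvM}=\alpha+a_1^{CvM}n^{-1}+O(n^{-2}).$$

### 3.3 Corrected Tests

Let $q(\theta)$ be the $(1-\alpha)$-quantile of $Q_\theta$, and let $f(\theta)$ be the density of $Q_\theta$ at $q(\theta)$. With the smoothed step function
$$\mathsf H(x)=\frac12+\frac1\pi\int_0^x\frac{\sin u}{u}\,du$$
we define $c_1=q$ and
$$c_{r+1}(\theta)=c_r(\theta)+\frac{E_\theta\,\mathsf H\big(n^{1/4}\{T(\theta_n,\theta)-c_r(\theta_n)\}\big)-\alpha}{f(\theta)}.\tag{3.1}$$
If $Q_\theta=0$, we put $c_r(\theta)=0$. The corrected test of order $r$ is
$$\varphi_r=\mathbf 1\{T^{CvM}>c_r(\theta_n)\}.$$

**Theorem 2.** *Suppose that (C1)–(C3) hold, and let $r\ge1$. Under $H_=$,*
$$E\varphi_r=\alpha+O(n^{-r}).$$
*Whether or not $H_=$ holds, $c_r(\theta_n)-c^{CvM}\to0$ in probability. The test $\varphi_r$ is consistent against every fixed alternative satisfying (C1)–(C3).*

**Remark 1.** (a) When (3.1) is evaluated at the observed triple, the expectation is a groupwise Efron bootstrap expectation. Thus $\varphi_2$ needs one layer of resampling, and $\varphi_r$ needs $r-1$ layers.

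(b) The function $\mathsf H$ compensates for the discreteness of the resampling distribution. The test statistic is not smoothed, and the test is not randomized.

(c) The recursion starts from $\zeta$ rather than $\tilde\zeta$ because $\zeta$ is the correct limiting covariance also for laws with atoms.

## 4 Example: Exactness of the Rate $1/n$

Let $t'$ be the midpoint of $I$, and let $\Gamma$ be the uniform distribution function on $[t_1,t']$. For $\eta\in(0,1/2)$, suppose that both groups are completely observed, with
$$F_1=\tfrac12\Gamma,\qquad F_2=(\tfrac12-\eta)\Gamma\qquad\text{on }[0,t_2].$$
The remaining mass $\eta$ belongs to events of cause 2 after $t_2$.

**Theorem 3.** *For every $\alpha$, $\rho$ and $p_1$ there are constants $c,C>0$, not depending on $\eta$, such that in this model*
$$a_1^{CvM}\ge c\log(1/\eta)-C .$$

For small $\eta$ the wild bootstrap test is therefore liberal by an amount of exact order $1/n$, and every $\varphi_r$ with $r\ge2$ is of strictly higher accuracy.

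## 5 Conclusion and Discussion

We have strengthened the asymptotic exactness of the wild bootstrap Cramér–von Mises test to a complete expansion of its level, and we have obtained the same expansion for its two approximations. The level error can be made smaller than any prescribed power of $1/n$ without changing the statistic. No smoothness of the hazards or of the truncation and censoring distributions is needed.

The constants depend on the underlying model, and Theorem 3 shows that this cannot be avoided for $\varphi^{CvM}$. We have not treated non-normal multipliers, Kolmogorov–Smirnov statistics or the Monte Carlo error in (3.1). The performance of $\varphi_2$ in small samples remains to be studied.

## 6 Appendix

Conditions (C1)–(C3) are assumed throughout, and $H_=$ is used only where stated. Constants $c,C>0$ may change from line to line. They do not depend on $n_1$, $n_2$, the frequency $t$, or the member of a family under consideration. We take $n$ sufficiently large and write $\varepsilon=n^{-1/2}$. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$.

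### 6.1 Smooth Functionals

We regard a triple as one measure on the disjoint union $\mathbb E$ of two copies of $\mathcal X$ and of $I$. The total variation norm is denoted by $\|\cdot\|$. Put
$$d(\theta,\theta')=\max_k\sup_B|P^{(k)}(B)-P'^{(k)}(B)|+\|\nu-\nu'\|,$$
where $B$ ranges over products of two intervals and one value of $e$. The sets $U_\delta=\{\theta:d(\theta,\theta_0)<\delta\}$ are convex. By the Vapnik–Chervonenkis inequality, the event $\{d(\theta_n,\theta)>n^{-1/3}\}$ is negligible, uniformly in $\theta$.

A family of functionals $\Theta$ is called *smooth* if there are measurable kernels $\Theta_j(\theta;x)$, $x\in\mathbb E^j$, with $\Theta_0=\Theta$ and the following property. For each $j$ there is a $\delta>0$ such that $\Theta_j$ and $\Theta_{j+1}$ are bounded for $\theta\in U_\delta$, uniformly over the family, and
$$\Theta_j(\theta';x)-\Theta_j(\theta;x)=\int_0^1\!\!\int\Theta_{j+1}\big(\theta+s(\theta'-\theta);x,x'\big)\,(\theta'-\theta)(dx')\,ds,\qquad\theta,\theta'\in U_\delta .$$
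These kernels are linear functional derivatives, as used by Chassagneux et al. (2022). Parameters such as $s$, $x$, $p_1$ and $n$ are part of the index of a family.

We write $D^j\Theta(\theta)[v_1,\dots,v_j]$ for the integral of $\Theta_j(\theta;\cdot)$ against $v_1\otimes\dots\otimes v_j$. Taylor's formula holds along segments. Iterating the definition shows that mixed differences satisfy
$$|\Delta_{v_1}\cdots\Delta_{v_j}\Theta(\theta)|\le C\|v_1\|\cdots\|v_j\|,\tag{6.1}$$
provided that all triples involved lie in a sufficiently small $U_\delta$. By the product and chain rules, smoothness is preserved by sums, by products, and by composition with $C^\infty$ functions on compact ranges. It is also preserved when a parameter is integrated against a fixed finite measure or against a component of $\theta$.

A *time change* is an increasing homeomorphism $\tau$ of $[0,\infty)$ that is the identity outside $I$. It acts on triples by taking image measures. A real smooth family is *regular* if $\Theta(\tau\theta)=\Theta(\theta)$ whenever both triples lie in a fixed $U_\delta$.

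All statistics of Section 3 are invariant under time changes. The time change $u\mapsto t_1+(t_2-t_1)\nu_0([t_1,u])$ preserves (C1)–(C3), because $\rho>0$. We may therefore assume that **$\nu_0$ is uniform on $I$**.

For $x$ in group $k$ put
$$\xi(x)=\frac{\delta_x-P^{(k)}}{p_k},\qquad \psi_\theta(x)=D\Phi(\theta)[\xi(x)]=(-1)^{k+1}\frac{\sqrt{p_1p_2}}{p_k}\,\psi_{P^{(k)}}(x).$$
Let $\langle\cdot,\cdot\rangle$ be the bilinear pairing of $L^2(\nu)$, and let $\Sigma^{(1)}_\theta$ be the covariance operator of $\psi_\theta(X)$ for $X\sim P^{(1)}$. Let $\phi_\theta$ be the characteristic function of $Q_\theta$. We identify $\zeta_\theta$ with its integral operator and put $R_t=(1-2it\zeta_\theta)^{-1}$.

At $\theta_0$ the martingale isometry gives, for $X\sim P_0^{(1)}$,
$$\operatorname{Var}\langle\chi,\psi_{\theta_0}(X)\rangle\ge c\int_0^{t_2}M_\chi(u)^2\alpha_1^{(1)}(u)\,du,\qquad M_\chi(u)=\int_{s\ge u}w_1^{(1)}(u,s)\chi(s)\,\nu_0(ds).\tag{6.2}$$

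**Lemma 6.1.**

*(a) The families $F_j^{(k)}(s)$, $\psi_\theta(x)(s)$, $\zeta_\theta(s,s')$ and $\tilde\zeta_\theta(s,s')$ are smooth. Near $\theta_0$ they differ from their values at $\theta_0$ by at most $Cd(\theta,\theta_0)$.*

*(b) For every $J$, the $J$th largest eigenvalues of $\Sigma_\theta^{(1)}$, $\zeta_\theta$ and $\tilde\zeta_\theta$ are bounded away from zero on some $U_\delta$. In particular, $|\phi_\theta(t)|\le C(1+|t|)^{-J/2}$ there.*

*(c) Each kernel of $\langle\psi_\theta(x),R_t\psi_\theta(x')\rangle$ is bounded near $\theta_0$ by $C(1+|t|)^C$. Each kernel of $\phi_\theta(t)$ is bounded by $C(1+|t|)^C|\phi_\theta(t)|$.*

*(d) The functionals $q$, $f$, $1/f$ and those defining $c^{CvM},c^B,c^P$ are regular. They are $d$-continuous at $\theta_0$, uniformly in $p_1$.*

*Proof.* (a) Near $\theta_0$ we have $y\ge c$, so $1/y(u)$ is smooth. Expand $S$, $F_j$ and $F_1(\cdot\mid u)$ in their Peano series. The $m$th term integrates a product of $m$ factors $1/y(z_i)$ against $P^{\otimes m}$ over a subset of $\{z_1<\dots<z_m\}$. Its $j$th kernel is thus bounded by $C_j^m(2m)^j/(m-j)_+!$, which is summable in $m$. The closure rules give the remaining smoothness assertions.

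All functions of time involved have uniformly bounded variation. Integration by parts and Duhamel's equation therefore give the Lipschitz bounds for $A_j$, $S$, $F_j$, $\psi$ and $\tilde\zeta$. For fixed $e$, the function $\psi_P(x)(s)$ is the sum of a function of $l$ and a function of $z$, both of bounded variation. This gives the bound for $\zeta$.

(b) By (C3), the support of $\alpha_1^{(1)}(u)du$ contains infinitely many points $u_i\in(t_1,t_2)$. The functionals $\chi\mapsto M_\chi(u_i)$ are linearly independent, because their representing functions have nonzero jumps at distinct points. Since $M_\chi$ is continuous, (6.2) shows that $\Sigma^{(1)}_{\theta_0}$ has infinite rank. Its eigenfunctions for positive eigenvalues are bounded. Apply the min–max principle on the span of $J$ of them, using (a), $\tilde\zeta_{\theta_0}=\zeta_{\theta_0}$ and $\zeta_\theta\ge p_1\Sigma_\theta^{(1)}$.

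(c) The operator $R_t$ has norm at most one on $L^2(\nu)$. Hence
$$g_t(s,s')=\zeta_\theta(s,s')+2it\langle\zeta_\theta(s,\cdot),R_t\zeta_\theta(\cdot,s')\rangle$$
is bounded by $C(1+|t|)$. Let juxtaposition with $\nu$ denote integration. Then $R_t=1+2it\,g_t\nu$, and this operator also inverts $1-2it\,\zeta_\theta\nu$ on the bounded Borel functions. Along a segment of triples, the resolvent identity on that space gives
$$\dot g_t=(1+2it\,g_t\nu)\,\dot\zeta\,(1+2it\,\nu g_t)+2it\,g_t\dot\nu g_t .$$
By induction, all kernels of $g_t$ are polynomially bounded in $t$. Both assertions follow, since
$$\log\phi_\theta(t)=i\int_0^t\!\!\int g_u(s,s)\,\nu(ds)\,du .$$
The resolvent identity also shows that $\phi_\theta(t)$ is $d$-continuous at $\theta_0$. The same arguments apply to $\tilde\zeta_\theta$.

(d) By (b), (c) and Fourier inversion, the distribution function of $Q_\theta$ and each of its derivatives are smooth families on bounded ranges, and they are $d$-continuous at $\theta_0$. The density of $Q_{\theta_0}$ is positive on $(0,\infty)$, being the convolution of a scaled $\chi_1^2$ density with a law whose support contains $0$. It is also continuous in $p_1$. Implicit differentiation now proves the claim for $q$, $f$ and $1/f$, and likewise for $c^{CvM}$. The values $c^B$ and $c^P$ are $C^\infty$ functions of three positive, smooth and $d$-continuous traces. Invariance is clear from the definitions. ∎

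### 6.2 Expansion of the Characteristic Function

Let $\gamma$ belong to a real smooth family, and set it equal to zero outside a neighbourhood on which it is bounded. Put
$$\Xi=T(\theta_n,\theta)-\gamma(\theta_n),\qquad u_n(t)=E_\theta e^{it\Xi},\qquad G=\sqrt n(\theta_n-\theta)=\varepsilon\sum_{i=1}^n\xi(X_i).$$
Note that $|\Xi|\le Cn$.

For a nonempty block $\mathcal A$ of indices let $G_{\mathcal A}=\varepsilon\sum_{i\in\mathcal A}\xi(X_i)$. If $\kappa$ is a fixed bounded kernel and any two of the blocks below are equal or disjoint, then for every $\ell$
$$\Big\|\int\kappa\,d(G_{\mathcal A_1}\otimes\dots\otimes G_{\mathcal A_m})\Big\|_{L^{2\ell}}\le C\prod_{i=1}^m(|\mathcal A_i|/n)^{1/2}.\tag{6.3}$$
Indeed, after the power is expanded, every tuple in which some index occurs only once has expectation zero. The next lemma extends this to Taylor remainders; compare Chassagneux et al. (2022).

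**Lemma 6.2.** *Let $\kappa(\theta;x_1,\dots,x_m)$ be a real smooth family. For every $\ell$ there is a $\delta>0$ such that, uniformly in $\theta\in U_\delta$ and $s\in[0,1]$,*
$$E_\theta\Big[\mathbf 1\{d(\theta_n,\theta)\le\delta\}\Big(\int\kappa\big(\theta+s(\theta_n-\theta);\cdot\big)\,dG^{\otimes m}\Big)^{2\ell}\Big]\le C .$$

*Proof.* The power has the same form as its base, with $m$ replaced by $2\ell m$. It is therefore enough to bound the modulus of the expectation without the power.

Expand $G^{\otimes m}$ and fix a tuple in which exactly $j$ indices occur once. In the indicator, replace all observations of the tuple by independent copies. This changes it only on a negligible event. If one of the $j$ single observations is also replaced by its copy in the first argument of $\kappa$, the expectation vanishes, because $E\xi(X_i)=0$.

We may thus replace $\kappa$ by its $j$-fold mixed difference with respect to these replacements. By (6.1) this difference is $O(n^{-j})$. There are $O(n^{(m+j)/2})$ such tuples, each with the factor $\varepsilon^m$. Their total contribution is $O(n^{-j/2})$. ∎

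Let $L=\varepsilon\sum_i\psi_\theta(X_i)$. Taylor's formula and Lemma 6.2 give, for every $M$ and uniformly on some $U_\delta$,
$$E_\theta|\Xi-\tilde\Xi|\le C\varepsilon^M,\qquad \tilde\Xi=\langle L,L\rangle-\gamma(\theta)+\sum_{j=1}^{M-1}\varepsilon^j\Pi_j .\tag{6.4}$$
Here $\Pi_j$ is the sum of a form of degree $j+2$ in $G$, coming from $T$, and of $-D^j\gamma(\theta)[G^j]/j!$. In particular, both of its degrees have the parity of $j$.

**Lemma 6.3.** *There are functions $b_j(t)=e^{-it\gamma(\theta)}\phi_\theta(t)B_j(t)$, with $B_0=1$, such that for every $K$ and uniformly on some $U_\delta$,*
$$\Big|u_n(t)-\sum_{j<K}n^{-j}b_j(t)\Big|\le C(1+|t|)^Cn^{-K}.$$
*For $j\ge1$, the function $B_j(t)/t$ is a finite linear combination of integrals against powers of $\theta$. The integrands are products of kernels of $\gamma$, kernels of $\Phi$, and factors $\langle\psi_\theta(x),R_t\psi_\theta(x')\rangle$. The coefficients are polynomials in $t$ and are bounded functions of $p_1$.*

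*Proof.* Put $\mathcal E(w)=e^{it\langle w,w\rangle}$. Its $b$th derivative is bounded by $C(1+|t|)^b(1+\langle w,w\rangle)^{b/2}$. Use (6.4) with $M=2K$ and expand $\exp(it\sum\varepsilon^j\Pi_j)$. By (6.3) it remains to expand finitely many terms
$$e^{-it\gamma(\theta)}(it)^a\varepsilon^j\,E\Big[\mathcal E(L)\int\kappa\,dG^{\otimes m}\Big],\qquad j+m\text{ even}.\tag{6.5}$$

Write out $G^{\otimes m}$ and group the tuples by their coincidences and group labels. The number of tuples of each pattern is a polynomial in $n_1=p_1n$ and $n_2=p_2n$. For a given pattern, Taylor expand $\mathcal E(L)$ in the boundedly many summands of $L$ that belong to the tuple. This leaves expectations of derivatives of $\mathcal E$ at the sum of the other summands.

To treat these, let $\mathsf A_k$ be the operator that averages a function over the shift $\varepsilon\psi_\theta(X)$, where $X\sim P^{(k)}$. Let $\mathsf B_k$ be its Gaussian counterpart with the same covariance. These operators commute. For each group we use the identity
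$$\mathsf A^N=\sum_{a<M'}\binom Na(\mathsf A-\mathsf B)^a\mathsf B^{N-a}+(\mathsf A-\mathsf B)^{M'}\mathsf C,$$
where $\mathsf C$ is a sum of $\binom N{M'}$ products of powers of $\mathsf A$ and $\mathsf B$ of total degree $N-M'$. The boundedly many factors $\mathsf B$ that are missing from $\mathsf B_1^{n_1}\mathsf B_2^{n_2}$ are then restored by
$$1=\mathsf B\sum_{a<M'}(1-\mathsf B)^a+(1-\mathsf B)^{M'}.$$

Now Taylor expand $\mathsf A-\mathsf B$, which starts at order $\varepsilon^3$, and $1-\mathsf B$, which starts at order $\varepsilon^2$. By Wick's formula, the Gaussian moments that appear are integrals over independent copies of $X$. All partial sums have bounded moments. Hence all remainders are $O((1+|t|)^Cn^{-K})$ when $M'$ and the Taylor orders are large enough.

Each remaining term is a polynomial in $n$, multiplied by $\varepsilon^{j+m+b}$ and by an integral involving $E\,D^b\mathcal E(V)[\psi_\theta(x_1),\dots,\psi_\theta(x_b)]$. Here $V$ is centred Gaussian with covariance $\zeta_\theta$. Diagonalizing $\zeta_\theta$ gives
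$$E\,\mathcal E(V+w)=\phi_\theta(t)\exp\big(it\langle w,R_tw\rangle\big).$$
So the derivative term vanishes for odd $b$. For even $b$ it equals $\phi_\theta(t)$ times a sum, over pairings, of products of factors $2it\langle\psi_\theta(x),R_t\psi_\theta(x')\rangle$. Since $j+m$ is even, only integer powers of $n$ survive.

Finally, replace $(n_1,n_2)$ by $(\ell n_1,\ell n_2)$ and let $\ell\to\infty$ with $\gamma$ fixed. This shows that the coefficients are unique. It also shows that positive powers of $n$ cancel, since $|u_n|\le1$, and that $B_0=1$, by the central limit theorem. The terms of $B_j$ without an explicit factor $t$ are constant in $t$. For $j\ge1$ they sum to zero, because $u_n(0)=1$. ∎

### 6.3 Decay of the Characteristic Function

We use two classical devices. The first is symmetrization, as in Götze (1979). Suppose that $\Xi$ is a function of independent variables, and that $\Xi'$ arises by replacing some of them with independent copies. Then the Cauchy–Schwarz inequality gives
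$$|Ee^{it\Xi}|^2\le Ee^{it(\Xi'-\Xi)}.\tag{6.6}$$
The second follows Callaert et al. (1980).

**Lemma 6.4.** *Let $X_1,\dots,X_m$ be independent, and suppose that $|t|\le n^D$ and $|t\,g(X_i)|\le1$ for all $i$. Let $R$ be a sum of at most $n^D$ terms, each bounded by $n^D$ and depending on at most $D$ of the $X_i$. Then for every $\ell$,*
$$\Big|E\exp\Big(it\sum_ig(X_i)+itR\Big)\Big|\le E|tR|^\ell+Cn^C\exp\Big(-c\sum_i\operatorname{Var}(t\,g(X_i))\Big),$$
*where $C$ depends only on $D$ and $\ell$.*

*Proof.* Expand $e^{itR}$ to order $\ell-1$ and multiply out. Each resulting term depends on at most $D\ell$ variables. Every other variable contributes a factor of modulus at most $\exp(-c\operatorname{Var}(t\,g(X_i)))$. ∎

We also need the concentration inequality of Esseen (1968). For a random vector $W$ in $\mathbb R^J$ and $a>0$,
$$P(|W|\le a)\le C_Ja^J\int_{|v|\le1/a}|Ee^{iv\cdot W}|\,dv .\tag{6.7}$$

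**Lemma 6.5.** *Let $0<\eta<1/4$ and $A>0$. Uniformly on some $U_\delta$, we have $|u_n(t)|\le Cn^{-A}$ for $n^\eta\le|t|\le n^{1-\eta}$.*

*Proof.* By (6.4) with large $M$, we may replace $\Xi$ by $\tilde\Xi$. Put $\sigma=\eta/10$, and take disjoint blocks $\mathcal A,\mathcal B$ in group 1 of size $m=\lceil n^{1+\sigma}/|t|\rceil$. Then $n^\eta\le m=o(n)$.

Symmetrize in $\mathcal A$, and put $\chi=\sum_{i\in\mathcal A}\{\psi_\theta(X_i')-\psi_\theta(X_i)\}$. Up to terms that do not involve $\mathcal B$,
$$\tilde\Xi'-\tilde\Xi=\sum_{j\in\mathcal B}g(X_j)+R,\qquad g(x)=\frac2n\langle\chi,\psi_\theta(x)\rangle .$$
The term $R$ consists of the monomials from $\sum\varepsilon^j\Pi_j$ that involve both $\mathcal B$ and either $\mathcal A$ or its copy. By (6.3), every $L^\ell$-norm of $tR$ is $O(|t|\varepsilon m/n)=O(n^{\sigma-1/2})$.

Outside a negligible event, $\langle\chi,\chi\rangle\le mn^{2\sigma}$. Then $|tg|\le Cn^{2\sigma}m^{-1/2}\le1$.

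Project $\chi$ onto the first $J$ eigenfunctions of $\Sigma_\theta^{(1)}$. By Lemma 6.1(b), the projection is a sum of $m$ bounded i.i.d. vectors whose covariance is bounded below. Its characteristic function is thus at most $e^{-cm|v|^2}$ for $|v|\le c$. By (6.7),
$$P\big(\langle\chi,\Sigma_\theta^{(1)}\chi\rangle<mn^{-\sigma}\big)\le Cn^{-\sigma J/2}.$$
Outside this event, the conditional variances of the $t\,g(X_j)$ sum to at least $4m^2t^2n^{-2-\sigma}\ge4n^\sigma$. Apply Lemma 6.4, conditionally on all variables outside $\mathcal B$, with $\ell$ and $J$ large. ∎

For higher frequencies we move a few event times within short intervals. An individual *hits* a set if its entry or exit time lies in that set. Let $o=(t_2+1,t_2+2,0)$, an individual who is never at risk before $t_2$. Note that $\psi_\theta(o)=0$.

**Lemma 6.6.** *Let $\Delta\subset I$ be a union of at most $J$ disjoint open intervals of length $h$. Let $\Theta$ be smooth and invariant under time changes that are the identity outside $\Delta$. Let $\vartheta,\vartheta'$ be triples with third component $\nu_0$, and assume the following.*

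*(i) They differ only in one atom per interval. This atom belongs to group 1 and has mass $1/n_1$. It lies at $x_b=(l_b,z_b,1)$ in $\vartheta$ and at $x_b'=(l_b,z_b',1)$ in $\vartheta'$, where $z_b,z_b'$ are in the $b$th interval and $l_b\notin\Delta$.*

*(ii) Apart from these atoms, the individuals hitting $\Delta$ have total mass $O(h)$.*

*(iii) The signed measure $v$ transfers mass in group 1 from $o$ to individuals not hitting $\Delta$, and $\vartheta+v$ is a triple.*

*Then for each $a\ge0$, if $h$, $\|v\|$ and $d(\vartheta,\theta_0)$ are small enough,*
$$\big|D^a\Theta(\vartheta')[v^a]-D^a\Theta(\vartheta)[v^a]\big|\le Chn^{-1}\|v\|^a .$$

*Proof.* Put $\Lambda(\theta)=D^a\Theta(\theta)[v^a]$. Its first two kernels are $O(\|v\|^a)$. Let $\vartheta_*$ arise from $\vartheta$ by moving all individuals that hit $\Delta$ to $o$. Put $\omega=n_1^{-1}\sum_b(\delta_{x_b}-\delta_o)$, and define $\omega'$ in the same way from the $x_b'$.

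By (ii), the triples $\vartheta$ and $\vartheta'$ differ from $\vartheta_*+\omega$ and $\vartheta_*+\omega'$ by one and the same measure of norm $O(h)$. Hence (6.1) gives
$$\Lambda(\vartheta')-\Lambda(\vartheta)=\Lambda(\vartheta_*+\omega')-\Lambda(\vartheta_*+\omega)+O(hn^{-1}\|v\|^a).$$

Choose a time change $\tau$ that is the identity outside $\Delta$ and maps each $z_b'$ to $z_b$. The measure $\tilde\nu=\tau\nu_0-\nu_0$ has norm $O(h)$. The map $\tau$ fixes $v$ and the first two components of $\vartheta_*$. Invariance, differentiated $a$ times in the direction $v$, therefore gives
$$\Lambda(\vartheta_*+\omega')=\Lambda(\vartheta_*+\omega+\tilde\nu),\qquad\Lambda(\vartheta_*)=\Lambda(\vartheta_*+\tilde\nu).$$
It follows that
$$\Lambda(\vartheta_*+\omega')-\Lambda(\vartheta_*+\omega)=\Delta_\omega\Delta_{\tilde\nu}\Lambda(\vartheta_*).$$
By (6.1) this is $O(hn^{-1}\|v\|^a)$. ∎

**Lemma 6.7.** *Suppose that $H_=$ holds, $\theta=\theta_0$ and $\gamma$ is regular. For all $A,B>0$, we have $|u_n(t)|\le Cn^{-A}$ for $n^{99/100}\le|t|\le n^B$.*

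*Proof.* Put $\beta=1/100$ and $m=\lceil n^{5\beta}\rceil$. Divide $I$ into open *cells* of equal length
$$h\asymp n^{1-2\beta}/|t|,\qquad\text{so that }h\le Cn^{-\beta}.$$
Fix a large multiple $J$ of 4. Quantities without a superscript refer to $P_0^{(1)}$.

*Step 1: regular event times.* By (C3) there is a $t_*\in(t_1,t_2)$ such that
$$\pi(dz)=P_0^{(1)}(l\le t_*,\ z\in dz,\ e=1)$$
has positive mass on $(t_*,t_2)$. The measure $\pi$ is absolutely continuous with respect to $\alpha_1(z)dz$. Let $\mu$ be the sum of the laws of the entry and exit times in both groups.

By Lebesgue's differentiation theorem and inner regularity, there are a constant $C_0$ and disjoint compact sets $\mathcal Z_1,\dots,\mathcal Z_J\subset(t_*,t_2)$ of positive $\pi$-measure with the following property. For $z\in\bigcup_b\mathcal Z_b$ and $0<u\le1/C_0$,
$$\alpha_1(z)\le C_0,\qquad\mu([z-u,z+u])\le C_0u,\qquad\min\Big(\int_{z-u}^z\alpha_1,\ \int_z^{z+u}\alpha_1\Big)\ge\frac u{C_0}.\tag{6.8}$$
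In particular, $y$, $S$, $F_j$ and $A_j$ vary by $O(u)$ on $[z-u,z+u]$.

*Step 2: selection of individuals.* Take disjoint blocks $\mathcal A,\mathcal B$ of size $m$ in group 1, and let $\mathcal C$ contain all other individuals of both groups. Given $\mathcal C$, call $(l,z,e)$ *$b$-suitable* if $l\le t_*$, $e=1$, $z\in\mathcal Z_b$, and $z$ lies in a cell $\Delta_0$ such that

- at most $C_1nh$ members of $\mathcal C$ hit $\Delta_0$, and
- $P_0^{(1)}(z\in\mathcal Z_b\cap\Delta_0,\ e=1\mid l)\ge h/C_1$.

The entry time is a stopping time. Hence, by (C2), the conditional subdensity of $z$ on $\{e=1\}$ given $l$ is at most $\alpha_1$. At most $2/(C_1h)$ cells violate the first requirement, and so it excludes probability at most $2C_0/C_1$. The second requirement excludes at most $(t_2-t_1)/C_1$. For large $C_1$, an individual is therefore $b$-suitable with probability at least $\pi(\mathcal Z_b)/2$.

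Outside a negligible event, $\mathcal A$ thus contains a $b$-suitable individual for each $b$. Let $x_b=(l_b,z_b,1)$ be the first one, and let $\Delta_b$ be its cell. These cells lie in $(t_*,t_2)$, and their mutual distances are bounded below.

Call $b$ *spoiled* if more than $nh$ other members of $\mathcal A\cup\mathcal B$ hit $\Delta_b$. This is impossible if $nh\ge2m$. Suppose that $nh<2m$. If more than $J/2$ indices are spoiled, then at least $J/4$ unselected members of $\mathcal A\cup\mathcal B$ hit the selected cells. By (6.8) and a union bound over the indices involved, this has probability at most
$$m^J(Cmh)^{J/4}=O(n^{-J/6}).$$

Let $\mathcal B_0$ consist of the members of $\mathcal B$ that hit no selected cell. Outside a negligible event, $|\mathcal B_0|\ge m/2$, and the empirical triple of $\mathcal C$ is within $O(n^{-1/3})$ of $\theta_0$. The same bound then holds for the full empirical triple, whatever the values in $\mathcal A\cup\mathcal B$.

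We discard these exceptional events. We then condition on the selected indices and cells, on the set $\mathcal B_0$, and on all data except the unspoiled $z_b$ and the values $X_j$, $j\in\mathcal B_0$. The remaining variables are conditionally independent. Each unspoiled $z_b$ has a density bounded by $C/h$ on $\mathcal Z_b\cap\Delta_b$. Each $X_j$ has the law $P_0^{(1)}$ conditioned on an event of probability $1-O(h)$.

Apply (6.6) conditionally to the unspoiled $z_b$, with copies $z_b'$. There are at least $J/2$ of them. Except with probability $O(n^{-\beta J/12})$, at least one satisfies
$$|z_b'-z_b|\ge hn^{-\beta/6}.\tag{6.9}$$
We now also fix all $z_b$ and $z_b'$, and assume (6.9) for some $b$.

*Step 3: expansion in $\mathcal B_0$.* Let $\vartheta$ and $\vartheta'$ be the two empirical triples with the members of $\mathcal B_0$ replaced by $o$. Put
$$v=n_1^{-1}\sum_{j\in\mathcal B_0}(\delta_{X_j}-\delta_o),$$
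and let $\Delta$ be the union of the unspoiled cells. The assumptions of Lemma 6.6 hold.

Under $H_=$ we have $\Xi=n\Theta(\theta_n)$, where $\Theta=\int\Phi^2d\nu-\gamma/n$ is regular. Taylor's formula gives
$$\Xi'-\Xi=n\sum_{a<M}\frac1{a!}\big(D^a\Theta(\vartheta')-D^a\Theta(\vartheta)\big)[v^a]+O\big(n(m/n)^M\big).$$
For large $M$, the remainder multiplied by $t$ is smaller than any prescribed power of $1/n$. The term $a=0$ is constant. By Lemma 6.6, the sum $R$ of the terms with $a\ge2$ satisfies
$$|tR|\le C|t|h(m/n)^2\le Cn^{-1+8\beta}.$$

The term $a=1$ equals $\sum_{j\in\mathcal B_0}g(X_j)$. Applying Lemma 6.6 to $\gamma$, we find
$$g(x)=2\langle\Phi(\vartheta'),\psi_{\vartheta'}(x)\rangle-2\langle\Phi(\vartheta),\psi_\vartheta(x)\rangle+O(hn^{-2}).$$
Put $\chi=n\{\Phi(\vartheta')-\Phi(\vartheta)\}$. For $s\notin\Delta$, Lemma 6.6 applies to the functional $\Phi(\cdot)(s)$. Together with (6.1) this gives
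$$|\chi(s)|+n\,|\psi_{\vartheta'}(x)(s)-\psi_\vartheta(x)(s)|\le C\big(h+\mathbf 1_\Delta(s)\big)\tag{6.10}$$
for every $x$ not hitting $\Delta$. By Lemma 6.1(a), $\Phi(\vartheta)$ and $\psi_{\vartheta'}-\psi_{\theta_0}$ are uniformly $O(n^{-1/3})$. Therefore
$$g(x)=\frac{2h}n\Big\{\langle\chi/h,\psi_{\theta_0}(x)\rangle+O(n^{-1/3})\Big\}.\tag{6.11}$$
The expression in braces is bounded, and $|t|h/n\asymp n^{-2\beta}$.

*Step 4: a lower bound for the variance.* Take $b$ as in (6.9), and let $s\in\Delta_b$. The mean value formula and Lemma 6.1(a) give
$$\chi(s)=\sum_{b'\text{ unspoiled}}\{\psi_{\theta_0}(x_{b'}')-\psi_{\theta_0}(x_{b'})\}(s)+O(n^{-1/3}).$$
By (2.1) and (6.8), this becomes
$$\chi(s)=\sqrt{\frac{p_2}{p_1}}\,\frac{S(z_b)}{y(z_b)}\big(\mathbf 1\{z_b'\le s\}-\mathbf 1\{z_b\le s\}\big)+O(h+n^{-1/3}).$$
Since $S(t_2)>0$, inequality (6.9) yields
$$\Big|h^{-1}\int_{\Delta_b}\chi\,d\nu_0\Big|\ge cn^{-\beta/6}.$$

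Put $\varrho=c_1n^{-\beta/6}$. For $u_-\in[z_b-\varrho,z_b-h]$ and $u_+\in[z_b+h,z_b+\varrho]$, the bounds (6.8) and (6.10) give
$$M_{\chi/h}(u_-)-M_{\chi/h}(u_+)=S(z_b)\,h^{-1}\int_{\Delta_b}\chi\,d\nu_0+O(\varrho).$$
For small $c_1$, the right-hand side has modulus at least $cn^{-\beta/6}$. Hence $|M_{\chi/h}|\ge cn^{-\beta/6}$ throughout at least one of the two intervals. By (6.8), the integral of $\alpha_1$ over either interval is at least $c\varrho$. So (6.2) yields
$$\operatorname{Var}\langle\chi/h,\psi_{\theta_0}(X)\rangle\ge cn^{-\beta/2}.$$

Conditioning $X$ not to hit the selected cells changes this variance by $O(h)=O(n^{-\beta})$. With (6.11) we obtain $|tg|\le1$ and
$$\sum_{j\in\mathcal B_0}\operatorname{Var}(t\,g(X_j))\ge c\,m\,n^{-4\beta-\beta/2}\ge cn^{\beta/2}.$$
Lemma 6.4 now bounds the conditional characteristic function of $\Xi'-\Xi$ by an arbitrary power of $1/n$. Since $J$ is arbitrary, the proof is complete. ∎

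### 6.4 Proofs of the Theorems

Define
$$a_0(\gamma;\theta)=P(Q_\theta>\gamma(\theta)),\qquad a_j(\gamma;\theta)=\frac1\pi\int_0^\infty\frac{\operatorname{Im}b_j(t)}t\,dt\quad(j\ge1).$$

**Proposition 6.8.** *Let $\gamma$ and $\gamma'$ be regular families, and let $K\ge1$.*

*(a) Uniformly on some $U_\delta$,*
$$E_\theta\mathsf H(n^{1/4}\Xi)=\sum_{j<K}n^{-j}a_j(\gamma;\theta)+O(n^{-K}).$$

*(b) Under $H_=$,*
$$P\big(T^{CvM}>\gamma(\theta_n)\big)=\sum_{j<K}n^{-j}a_j(\gamma;\theta_0)+O(n^{-K}).$$

*(c) For each $j$, the families $a_j(\gamma;\cdot)$ and $\partial_sa_j(\gamma+s\gamma';\cdot)$, $|s|\le1$, are regular.*

*Proof.* For every $\lambda>0$,
$$E_\theta\mathsf H(\lambda\Xi)=\frac12+\frac1\pi\int_0^\lambda\frac{\operatorname{Im}u_n(t)}t\,dt .$$
The same formula with $b_0$ in place of $u_n$ and $\lambda=\infty$ gives $a_0$.

On $[0,n^{-K-1}]$ all integrands are $O(n)$. On $[n^{-K-1},n^\eta]$ we use Lemma 6.3 with $K+1$ terms. We choose $\eta\le1/100$ so small that the integrated remainder is $O(n^{-K})$. Beyond $n^\eta$, the integrals of the $b_j$ are $O(n^{-K})$ by Lemma 6.1(b) and (c), after $\delta$ is reduced. Lemma 6.5 bounds the remaining integral of $u_n$ up to $\lambda=n^{1/4}$. This proves (a).

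Under $H_=$ and at $\theta_0$, Lemma 6.7 allows us to take $\lambda=n^{2K+2}$ instead. We have
$$|\mathbf 1\{\Xi>0\}-\mathsf H(\lambda\Xi)|\le C\min(1,|\lambda\Xi|^{-1}).$$
The expectation of the right-hand side is at most $C\lambda^{-1/2}+CP(|\Xi|\le\lambda^{-1/2})$. By (6.7) and Lemma 6.7, this is $O(n\lambda^{-1/2})=O(n^{-K})$. This proves (b).

For (c), Lemmas 6.1 and 6.3 show that for $j\ge1$ each kernel of $b_j(t)/t$ is bounded by an integrable function of $t$ on a sufficiently small $U_\delta$. The same holds for its derivative in $s$, because $\gamma+s\gamma'$ enters only through the exponential factor and through products of its kernels. Hence both families are smooth. For $j=0$ this follows from the proof of Lemma 6.1(d).

Finally, the left-hand side in (a) changes by less than any power of $1/n$ when $\theta$ is replaced by $\tau\theta$, provided both lie near $\theta_0$. Uniqueness of the coefficients along the sample sizes $(\ell n_1,\ell n_2)$ gives the invariance of $a_j$, and hence of its derivative in $s$. ∎

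*Proof of Theorem 1.* By Lemma 6.1(d), each of the three critical values equals $\gamma(\theta_n)$ outside a negligible event, for a regular $\gamma$ that depends on the sample sizes only through $p_1$. Apply Proposition 6.8(b). Since $\tilde\zeta_{\theta_0}=\zeta_{\theta_0}$, we have $a_0^{CvM}=\alpha$. ∎

*Proof of Theorem 2.* Put $K=2r$ and
$$\operatorname{err}(\gamma)=\sum_{j<K}n^{-j}a_j(\gamma;\cdot)-\alpha,\qquad\gamma_1=q,\qquad\gamma_{i+1}=\gamma_i+\frac{\operatorname{err}(\gamma_i)}f .$$
Write $\Theta=\mathcal O(n^{-i})$ if $n^i\Theta$ is a regular family. We claim that
$$\gamma_i-q=\mathcal O(n^{-1}),\qquad\operatorname{err}(\gamma_i)=\mathcal O(n^{-i}).\tag{6.12}$$

For $i=1$ this holds because $a_0(q;\cdot)=\alpha$. Assume (6.12) for $i$, and put $\gamma'=\operatorname{err}(\gamma_i)/f=\mathcal O(n^{-i})$. The density of $Q_\theta$ at $\gamma_i+s\gamma'$ equals $f+\mathcal O(n^{-1})$ for $0\le s\le1$. Therefore
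$$a_0(\gamma_{i+1};\cdot)-a_0(\gamma_i;\cdot)=-f\gamma'+\mathcal O(n^{-i-1}).$$
By Proposition 6.8(c), $a_j(\gamma_{i+1};\cdot)-a_j(\gamma_i;\cdot)=\mathcal O(n^{-i})$ for $j\ge1$. Since $f\gamma'=\operatorname{err}(\gamma_i)$, summation gives $\operatorname{err}(\gamma_{i+1})=\mathcal O(n^{-i-1})$. This proves (6.12).

The function $\mathsf H$ is bounded and Lipschitz. By (3.1), Proposition 6.8(a) and induction on $i$, with $\delta$ reduced at each step,
$$\sup_{U_\delta}|c_i-\gamma_i|\le Cn^{-K+i/4}.$$
In particular, $|c_r(\theta_n)-\gamma_r(\theta_n)|\le Cn^{-r}$ outside a negligible event.

Under $H_=$, the level of $\varphi_r$ thus lies between the rejection probabilities for the regular families $\gamma_r\pm Cn^{-r}$, up to negligible terms. By Proposition 6.8(b) and (c) together with (6.12), both probabilities equal $\alpha+O(n^{-r})$.

The comparison of $c_r$ with $\gamma_r$ and $q$ did not use $H_=$. Together with Lemma 6.1(d), it shows that $c_r(\theta_n)$ and $c^{CvM}$ both equal $q(\theta_0)+o_P(1)$. Under a fixed alternative, $T^{CvM}/n$ is bounded away from zero in probability. Consistency follows. ∎

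*Proof of Theorem 3.* We use only that $\Gamma$ is continuous and increases from 0 to 1 on $[t_1,t']$ with $t'<t_2$. The time change of Section 6.1 therefore does no harm. We let $n\to\infty$ with $p_1$ fixed, and we discard the negligible event on which $d(\theta_n,\theta_0)>n^{-1/3}$ or ties occur in $[0,t_2]$.

For complete data, $F_1$ is linear in $P$, and
$$\zeta_P(s,s')=F_1(s\wedge s')-F_1(s)F_1(s').$$
Hence $\zeta_{\theta_0}$, $f(\theta_0)$ and, up to negligible events, the joint law of $T^{CvM}$ and $q(\theta_n)$ do not depend on $\eta$. Neither does $a_1(q;\theta_0)$.

We next compare $\zeta$ and $\tilde\zeta$ at the empirical law $P$ of group $k$. The function $n_k\zeta_P$ is the centred sum of squares of the functions $s\mapsto\mathbf 1\{z_i\le s,\ e_i=1\}$. Remove the individuals in the order of their exit times. At an event of cause $j$ at time $u\le t_2$, with $Y=n_ky(u)$ individuals at risk, the removed function deviates from the mean of the risk set by $\mathbf 1\{u\le s\}\,w_j(u,s)/y(u)$. The sum of squares decreases by $Y/(Y-1)$ times the tensor square of this deviation. The same sum without the factors $Y/(Y-1)$ is $n_k\tilde\zeta_P$. Therefore
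$$(\zeta_P-\tilde\zeta_P)(s,s')=\frac1{n_k}\sum_j\int_{(0,s\wedge s']}\frac{w_j(u,s)w_j(u,s')}{y(u)\{y(u)-1/n_k\}}\,A_j(du).$$
This kernel is nonnegative definite.

In the true model, $w_1(u,s)\ge y(u)/2$ for $u\le t'\le s$, and $A_1(t')\ge\frac12\log(1/\eta)$. Thus $W=\zeta_{\theta_n}-\tilde\zeta_{\theta_n}$ is nonnegative definite and, for large $n$,
$$\operatorname{tr}W\ge cn^{-1}\log(1/\eta),$$
where $c$ does not depend on $\eta$.

Consider a kernel $\zeta$ on the segment from $\tilde\zeta_{\theta_n}$ to $\zeta_{\theta_n}$. Let $(\mathbf e_i)$ be a complete eigenbasis with eigenvalues $\lambda_i$, and let $f_\lambda$ be the density of $Q(\zeta)+\lambda\chi_2^2$, with independent summands. The logarithm of the characteristic function of $Q(\zeta)$ has derivative
$$it\sum_i\frac{\langle\mathbf e_i,W\mathbf e_i\rangle}{1-2it\lambda_i}$$
in the direction $W$. By Fourier inversion, its $(1-\alpha)$-quantile $x$ has derivative
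$$\sum_i\langle\mathbf e_i,W\mathbf e_i\rangle\,\frac{f_{\lambda_i}(x)}{f_0(x)} .$$
The kernels on the segment converge uniformly to $\zeta_{\theta_0}$, and their eigenvalues stay in a fixed compact interval. By continuity and positivity of the densities, for large $n$ the ratios are bounded below by a positive constant that does not depend on $\eta$. Hence
$$c^{CvM}\le q(\theta_n)-cn^{-1}\log(1/\eta).$$
Proposition 6.8, applied to the right-hand side, gives
$$E\varphi^{CvM}\ge\alpha+n^{-1}\big\{a_1(q;\theta_0)+cf(\theta_0)\log(1/\eta)\big\}+O(n^{-2}).$$
Comparison with Theorem 1 completes the proof. ∎
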